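# How Many Columns Certify the Sparsest Decomposition of a Probabilistic Boolean Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructing a sparse Probabilistic Boolean Network amounts to writing a transition probability matrix as a convex combination of few Boolean Network matrices. Fok, Wong and Ching proved 17 such decompositions optimal, each time by examining at most four columns. We ask how many columns may be needed to rule out a decomposition of length $K$. The answer is nearly the Bell number, and equals $\big((1+o(1))K/(e\ln K)\big)^K$. When each column has at most two positive entries, it lies between $2^{K-3}$ and $2^{K-1}$. Exponentially many columns can be needed even to certify the optimal length within a fixed factor below $9/8$. In contrast, $O(K\log K)$ columns give a logarithmic factor when the number of positive entries per column is bounded.

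## 1 Introduction

### 1.1 Boolean Networks and Probabilistic Boolean Networks

A Boolean Network (BN) on $n$ nodes is a map from $\{0,1\}^n$ to itself. Kauffman [10] used such maps to model gene regulation. Once the states are numbered, a BN becomes a $2^n\times2^n$ zero-one matrix with a single $1$ in each column, called a *BN matrix*.

A Probabilistic Boolean Network (PBN) applies a randomly drawn BN at every step [13]. If the BN matrices $A_1,\dots,A_K$ are drawn with probabilities $x_1,\dots,x_K$, then the transition probabilities form the matrix
$$P=\sum_{i=1}^K x_iA_i. \tag{1}$$

### 1.2 Problem Formulation

A *transition probability matrix* (TPM) is a non-negative $2^n\times2^n$ matrix with column sums $1$. An expression (1) with positive weights and distinct BN matrices is a *decomposition of length $K$*. Let $\kappa(P)$ be the least length of a decomposition of $P$.

For a set $J$ of columns, let $\kappa(P(:,J))$ be the least number of BN matrices having a convex combination that agrees with $P$ on $J$. This is at most $\kappa(P)$. We call $J$ a *certificate* for $\kappa(P)>K$ if $\kappa(P(:,J))>K$.

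**Example 1.1.** The columns of the matrix $P^{\mathrm B}_1$ in [7] have positive entries $(0.1,0.9)$, $(0.3,0.7)$, $(0.5,0.5)$ and $(0.6,0.4)$. The first three columns certify $\kappa>3$. Indeed, with three weights, the third column forces one weight to be $0.5$. The first two columns force the other weights to be $0.1$ and $0.3$, so the total is not $1$.

Let $h(K)$ be the least integer such that every TPM with $\kappa(P)>K$, on any number of nodes, has a certificate with at most $h(K)$ columns. Define $h_2(K)$ in the same way for TPMs with at most two positive entries per column. Our question is: **how large are $h(K)$ and $h_2(K)$?**

### 1.3 Previous Work

Work on sparse PBNs has mostly concerned algorithms; see [3] and the references in [7]. The closest work to ours is that of Fok, Wong and Ching [7], who began the study of lower bounds for $\kappa(P)$. Their general bounds use one or two columns. For instance, two columns with $d$ positive entries each and no common positive value force $\kappa(P)\ge4d/3$ [7, Theorem 4.8]. The optimality proofs in their Appendix B use at most four columns. The function $h$ measures how far arguments of this kind can go, and it does not appear to have been studied.

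Integer versions of the decomposition problem are known as minimum common integer partition [4] and generating set [5]. The number $\kappa(P)$ is also the least support size of a coupling of the columns; see [14] for recent complexity results. These works concern algorithms, hardness and bounds on the optimum. The number $h(K)$ is a Helly number, and the general link between Helly numbers and certificates is discussed in [1].

We borrow three standard tools:

- counting zero-one vectors in a subspace by projecting to coordinates, as in Odlyzko [12];
- encoding zero-one linear systems as subset sums, as in Karp [9];
- counting the subset sums of a dissociated set, as in Lev and Yuster [11] and Candela and Helfgott [2].

### 1.4 Our Contributions

Let $\mathrm{Bell}(K)$ be the number of partitions of a $K$-element set.

Firstly, our main result (Theorem 3.5) is that, for an absolute constant $C$,
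$$K^{-C\sqrt{K\log K}}\,\mathrm{Bell}(K)\le h(K)\le \mathrm{Bell}(K).$$
Up to the order of their entries, $K$ weights can produce at most $\mathrm{Bell}(K)$ different columns. A certificate may therefore need almost as many columns as the weights can produce at all.

Secondly, we prove that $2^{K-3}<h_2(K)\le2^{K-1}$ (Theorem 2.4). In particular, some $n$-node TPM needs more than $n+1$ BN matrices, although any quarter of its columns can be matched with $n+1$.

Thirdly, we study approximate certificates. Exponentially many columns can miss the optimal length by a factor approaching $9/8$ (Theorem 4.1). However, if every $\lceil100K\log K\rceil$ columns can be matched with $K$ BN matrices, then $\kappa(P)=O(dK\log K)$, where $d\le K$ is the largest number of positive entries in a column (Theorem 4.2).

### 1.5 Organization

Section 2 proves the upper bounds and treats columns with two positive entries. Section 3 proves the main lower bound. Section 4 concerns approximate certificates, and Section 5 lists open questions.

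### 1.6 Some Notations and Terminologies

We write $[K]=\{1,\dots,K\}$ and $\log=\log_2$. The indicator vector of a set $I$ is $\mathbf 1_I$.

A *list* is a finite multiset of positive real numbers. We identify a column with the list of its positive entries. A list $\vec x$ *refines* a list $\vec c$ if the terms of $\vec x$ can be partitioned into *cells*, one for each entry of $\vec c$, so that each cell sums to its entry. For a finite family $\mathcal F$ of lists with a common sum, $\kappa(\mathcal F)$ is the least length of a list refining every member.

For an integer $U$ with $2^k\le U<2^{k+1}$, put
$$\mathrm{bin}(U)=(1,2,\dots,2^{k-1},\,U-2^k+1),$$
and let $\mathrm{bin}(0)$ be empty. The subset sums of $\mathrm{bin}(U)$ are exactly $0,1,\dots,U$.

## 2 Upper Bound Theorems and Columns with Two Positive Entries

### 2.1 Upper Bounds for Certificates

**Proposition 2.1.** *The number $\kappa(P(:,J))$ is the least length of a list refining all columns in $J$.*

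**Proof.** Given a convex combination of BN matrices and a column, group the weights according to the position of the $1$ in that column. This gives the cells, as in [7, Lemma 4.3]. Conversely, given the cells, let $A_i$ have its $1$ in column $j\in J$ at the entry whose cell contains $x_i$. Fill the other columns arbitrarily and merge equal matrices. ∎

Any finite family of lists with a common sum becomes a TPM after scaling, adding zero entries and repeating columns. We may therefore construct families instead of matrices.

For fixed $n$ and $K$, the TPMs with $\kappa\le K$ form a finite union of polytopes. Hence a lower bound on $\kappa$ survives every sufficiently small perturbation.

**Theorem 2.2.** *We have $h(K)\le\mathrm{Bell}(K)$ and $h_2(K)\le2^{K-1}$.*

**Proof.** Take an inclusion-minimal certificate. Its columns are distinct lists, and none is the list $(1)$. After one column is removed, the others are refined by a common list, which we may split to have exactly $K$ terms. They therefore come from distinct partitions of $[K]$ with at least two cells. There are $\mathrm{Bell}(K)-1$ such partitions, and $2^{K-1}-1$ of them have exactly two cells. ∎

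Our lower bounds all use the following observation.

**Lemma 2.3.** *Suppose that a random list of length $K$ fails to refine each fixed member of $\mathcal F$ with probability at most $p$. Then every subfamily with fewer than $1/p$ members has $\kappa\le K$.*

**Proof.** By the union bound, the list refines the whole subfamily with positive probability. ∎

### 2.2 Columns with Two Positive Entries

**Theorem 2.4.** *For every $n\ge2$ there is a rational $2^n\times2^n$ TPM $P$, with two positive entries per column, such that $\kappa(P)>n+1$ but every $2^{n-2}$ columns have $\kappa\le n+1$. Consequently, for $K\ge3$,*
$$2^{K-3}<h_2(K)\le2^{K-1}.$$

**Proof.** Put $K=n+1$ and $N=2^{K-3}$. Let $\vec w$ consist of $\mathrm{bin}(N-1)$ and the number $N+1$. It has $K-2$ terms, and its set of subset sums is
$$Q=\{0,1,\dots,2N\}\setminus\{N\}.$$
Choose $\alpha>N$ and $T>\alpha+2N$ so that $1,\alpha,T$ are linearly independent over $\mathbb Q$. Let $\mathcal F$ consist of the $3N\le2^n$ lists $(s,T-s)$ with
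$$s\in(Q\setminus\{0\})\cup\{\alpha,\alpha+1,\dots,\alpha+N\}.$$

For $\tau\in\{0,\dots,N\}$, append $\alpha+\tau-N$ to $\vec w$, and then one more term to make the sum $T$. This list has length $K$. It refines every member of $\mathcal F$ except possibly the one with $s=\alpha+\tau$. Lemma 2.3, with $\tau$ uniform, shows that every $N$ members have $\kappa\le K$.

Suppose that a list $\vec x$ of length $K$ refines all of $\mathcal F$. The $\mathbb Q$-linear map $z\mapsto z\cdot\vec x$ from $\mathbb Q^K$ to $\mathbb R/\mathbb Q$ has the classes of $\alpha$ and $T$ in its image. Its kernel $U$ thus has dimension at most $K-2$. Choose a set $H$ of $\dim U$ coordinates onto which $U$ projects bijectively. There is a linear form $f$ on $\mathbb Q^H$ with
$$z\cdot\vec x=f(z_H)\qquad(z\in U).$$
Every element of $Q$ is a rational subset sum of $\vec x$, so $Q\subseteq f(\{0,1\}^H)$. Since $|Q|=2^{K-2}$, these two sets are equal.

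For $0\le k\le N$, choose $z^{(k)}\in\{0,1\}^K$ with $z^{(k)}\cdot\vec x=\alpha+k$. Then $z^{(k)}-z^{(0)}\in U$, so
$$f(z^{(0)}_H)+k=f(z^{(k)}_H)\in Q.$$
But $Q$ does not contain $N+1$ consecutive integers. Hence $\kappa(\mathcal F)>K$.

Finally, replace $\alpha$ and $T$ by sufficiently close rational numbers. The lower bound survives, and the lists indexed by $\tau$ did not use linear independence. ∎

### 2.3 Numerical Demonstration

Take $K=6$, so that $N=8$ and $\vec w=(1,2,4,9)$. For $\tau=3$, the fifth weight is $\alpha-5$. Adding subset sums of $\vec w$ to it gives
$$\alpha-5,\dots,\alpha+2\qquad\text{and}\qquad\alpha+4,\dots,\alpha+11.$$
Of the values $\alpha,\dots,\alpha+8$, only $\alpha+3$ is missed. Changing $\tau$ moves the gap to any of these nine values. Every certificate for $\kappa>6$ must therefore contain all nine corresponding columns.

## 3 The Main Lower Bound Theorem

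We construct lists $\vec x_\tau$ indexed by the colourings $\tau$ of $m$ items, and test columns indexed by partitions $\pi$ of the items. The list $\vec x_\tau$ will fail the test for $\pi$ exactly when $\tau$ is constant on every part of $\pi$. A few further columns will exclude all other lists of length at most $K$. To approach the Bell number, we need $K=m+o(m)$, so the colouring has to be stored in, and read by, $o(m)$ weights.

### 3.1 Two Auxiliary Lemmas

Fix integers $u,q\ge2$. Put $m=uq$, and fix $2\le r\le m$. The items are $0,\dots,m-1$. Each is written uniquely as $jq+p$ with $0\le j<u$ and $0\le p<q$.

**Lemma 3.1.** *There are integers $\delta_a=a+mX_a$, with $0\le X_a<m^{2q}$ for $0\le a<m$, such that the sums $\delta(I)=\sum_{a\in I}\delta_a$ are distinct for all sets $I$ of at most $q$ items.*

**Proof.** Choose $\delta_0,\delta_1,\dots$ in order. It suffices that $\delta_a$ avoid all values $\delta(I)-\delta(I')$, where $I$ and $I'$ are sets of earlier items with $|I|\le q$ and $|I'|\le q-1$. There are at most $m^{2q-1}$ such values and $m^{2q}$ choices. ∎

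We first describe weights as integer combinations of ordered formal *units*. Such a vector is *positive* if its highest unit with a non-zero coefficient has a positive coefficient. The basic units are
$$\omega\prec\alpha_0\prec\dots\prec\alpha_{u-1}\prec\xi\prec\chi\prec\mu\prec\Lambda.$$
Let $\mathcal V$ be their integer span.

**Lemma 3.2.** *Let $\mathcal S=\{z\in\{0,1\}^g:Az=\vec b\}$, where $g\ge1$ and $A,\vec b$ are integral. Let $L:\mathbb Z^g\to\mathcal V$ be linear. Using new units above all earlier ones, one can define $2g$ positive vectors, called a gadget, and a positive vector $E$, with the following property. For $v\in\mathcal V$, some sub-list of the gadget sums to $E-v$ if and only if $v\in L(\mathcal S)$.*

**Proof.** Introduce one unit for each row of $A$, and regard $\vec b$ and the columns of $A$ as combinations of these units. Above them introduce units $\nu_1,\dots,\nu_g$. With $\vec e_l$ denoting a standard basis vector, the gadget consists of the pairs
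$$\nu_l,\qquad \nu_l+A\vec e_l-L\vec e_l\qquad(l\in[g]).$$
Put $E=\vec b+\sum_l\nu_l$.

A sub-list has the same $\nu$-coefficients as $E$ exactly when it contains one vector from each pair. Let $z$ record the pairs in which the second vector is chosen. The sum of the sub-list is then $E+(Az-\vec b)-Lz$, which proves the claim. ∎

A variable ranging over $\{0,\dots,U\}$ can be replaced by zero-one variables with coefficients $\mathrm{bin}(U)$. Thus the lemma also applies to bounded integer variables.

### 3.2 The Weights and the Columns

Put $R=r^q-1$. For $0\le\theta\le R$, let $\mathrm{dig}_p(\theta)$ be the coefficient of $r^p$ in the base-$r$ expansion of $\theta$. For $i=1,2$, let $Y_i$ be the set of vectors
$$\Lambda+(jq+p+mX)\chi+i\alpha_j+\theta\omega+Z\xi \tag{2}$$
whose integer parameters satisfy
$$0\le j<u,\quad 0\le p<q,\quad 0\le X\le m^{2q},\quad 0\le\theta\le R,\quad \mathrm{dig}_p(\theta)\le Z\le r-1.$$

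To apply Lemma 3.2, take variables
$$\rho_j,\sigma_p\in\{0,1\},\quad V_p,Z\in\{0,\dots,r-1\},\quad W_p\in\{0,\dots,2r\},\quad X\in\{0,\dots,m^{2q}\},$$
subject to
$$\sum_j\rho_j=1,\qquad\sum_p\sigma_p=1,\qquad V_p+W_p+r\sigma_p=Z+r\quad(0\le p<q).$$
The last equation requires $V_p\le Z$ if $\sigma_p=1$. It can always be solved for $W_p$ if $\sigma_p=0$. Hence $Y_i$ is the set of values taken, on the solutions, by the linear map
$$\sum_j\rho_j(\Lambda+jq\chi+i\alpha_j)+\sum_p(p\sigma_p\chi+r^pV_p\omega)+mX\chi+Z\xi.$$
We obtain a gadget for $Y_i$, with target $E_i$ and $O(u+q\log m)$ vectors. The two gadgets use disjoint sets of new units.

For a colouring $\tau:\{0,\dots,m-1\}\to\{0,\dots,r-1\}$, put
$$\theta_j=\sum_{p=0}^{q-1}\tau(jq+p)\,r^p.$$
The list $\vec x_\tau$ consists of the following weights.

1. *Small weights:* $b\omega$ for $b\in\mathrm{bin}(R)$.
2. *Table weights:* $y_j^{(1)}=\alpha_j+\theta_j\omega$ and $y_j^{(2)}=2\alpha_j+(R-\theta_j)\omega$ for $0\le j<u$.
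3. *Budget weights:* $b\xi$ for $b\in\mathrm{bin}(r-2)$.
4. *Item weights:* $w_a=\Lambda+\delta_a\chi$ for $0\le a<m$.
5. *Spare weights:* $\mu+b\chi$ for $b\in\mathrm{bin}(2m^{2q+1})$, and $\ell$ copies of $\mu$, where $\ell$ is the length of $\mathrm{bin}(2m^{2q+1})$.
6. One *token:* $2\Lambda-\ell\mu$.
7. The vectors of the two gadgets.
8. *Padding weights:* copies of a new highest unit $\zeta$.

The first seven groups have at most $m+C_0(u+q\log m)$ terms, for an absolute constant $C_0$. Fix any integer
$$K\ge m+C_0(u+q\log m), \tag{3}$$
and use the padding to make the length exactly $K$.

Only the table weights depend on $\tau$, and we call all the others *fixed*. The sums
$$\gamma_j=y_j^{(1)}+y_j^{(2)}=3\alpha_j+R\omega$$
do not depend on $\tau$. Neither does the total $T$ of the list.

Let $\Pi$ be the set of partitions of the items into at most $r+u$ parts, each of size at most $q$. Our family $\mathcal F$ has three kinds of columns, all with sum $T$.

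- The column $F$ consists of all fixed weights and $\gamma_0,\dots,\gamma_{u-1}$.
- For $0\le j<u$, the column $F_j$ is obtained from $F$ by replacing $\gamma_j$ and all small weights by the two entries $\alpha_j+R\omega$ and $2\alpha_j+R\omega$.
- For $\pi\in\Pi$, the column $C_\pi$ consists of the small weights, the entries $w(I)=\sum_{a\in I}w_a$ for $I\in\pi$, the targets $E_1,E_2$, and an entry $E_0$ bringing the sum to $T$.

The vector $E_0$ is positive. Its highest unit is $\zeta$ if there is padding. Otherwise it is the last $\nu$-unit, with coefficient $2-1=1$.

Now substitute $1,\Omega,\Omega^2,\dots$ for the units in increasing order, so that $\omega=1$. Choose the integer $\Omega>8KR$ so large that:

- all the weights and entries above become positive integers;
- every fixed weight that is not small is at least $\xi/2$;
- a sub-list of any $\vec x_\tau$ sums numerically to one of the entries only if it does so as a vector.

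These are finitely many conditions, and each holds for all large $\Omega$.

### 3.3 Properties of the Construction

**Lemma 3.3.** *A list of length at most $K$ refines $F,F_0,\dots,F_{u-1}$ if and only if it equals $\vec x_\tau$ for some colouring $\tau$.*

**Proof.** Each $\vec x_\tau$ refines $F$. To refine $F_j$, join $y_j^{(1)}$ with small weights of total $R-\theta_j$, and join $y_j^{(2)}$ with the remaining small weights.

Conversely, let $\vec x$ have at most $K$ terms and refine these columns. Call a term

- *low* if it is at most $R$,
- *of level $j$* if it lies in $[\alpha_j/K,\,4\alpha_j]$,
- *high* if it is at least $\xi/(2K)$.

These ranges are disjoint. The cell of any entry $c$ contains a term in $[c/K,c]$. Thus $F$ supplies a separate low term for each small weight, and a separate high term for each other fixed weight. The column $F_j$ supplies two terms of level $j$, both at most $2\alpha_j+R$. This accounts for $K$ terms, so there are no others.

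Consider the partition for $F$. The cells of the small entries contain only low terms, and there are as many such cells as low terms. Hence the low terms are exactly the small weights.

By induction on $j$, the cell of $\gamma_j$ contains only terms of level $j$, since lower terms have been used and higher terms are too large. It contains both terms of level $j$, because each is less than $\gamma_j$. So these two terms sum to $\gamma_j$. The remaining cells are as numerous as the high terms and must be singletons. Hence all fixed weights occur in $\vec x$.

Now consider the partition for $F_j$. By induction on $k<j$, the cell of $\gamma_k$ contains only low terms and terms of level $k$. Since $2\alpha_k+2R<\gamma_k$, it contains both terms of level $k$, and therefore nothing else.

It follows that the cells of $\alpha_j+R$ and $2\alpha_j+R$ each consist of one term of level $j$ and some small weights. One term of level $j$ is therefore $\alpha_j+\theta_j$ for an integer $0\le\theta_j\le R$, and the other is $2\alpha_j+R-\theta_j$. The base-$r$ digits of the numbers $\theta_j$ define the required colouring. ∎

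**Lemma 3.4.** *For $\pi\in\Pi$, the list $\vec x_\tau$ refines $C_\pi$ if and only if $\tau$ is non-constant on some part of $\pi$.*

**Proof.** For an item $a=jq+p$, we have
$$\mathrm{dig}_p(\theta_j)=\tau(a),\qquad \mathrm{dig}_p(R-\theta_j)=r-1-\tau(a). \tag{4}$$

First suppose that $a_1,a_2\in I\in\pi$ and $\tau(a_1)<\tau(a_2)$. Write $a_i=j_iq+p_i$. Split the budget weights into two groups with totals $Z_1\xi$ and $Z_2\xi$, where
$$Z_1=\tau(a_1),\qquad Z_2=r-2-\tau(a_1)\ge r-1-\tau(a_2).$$
By (4), the vector $w_{a_i}+y_{j_i}^{(i)}+Z_i\xi$ belongs to $Y_i$. Gadget $i$ completes these weights to a cell for $E_i$.

The token and $\ell$ suitable spare weights sum to
$$2\Lambda+(\delta_{a_1}+\delta_{a_2})\chi=w_{a_1}+w_{a_2}.$$
Together with the other item weights of $I$, they form a cell for $w(I)$. Every other part of $\pi$ uses its own item weights. The small weights form singleton cells, and all remaining weights go to $E_0$.

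Conversely, suppose that $\vec x_\tau$ refines $C_\pi$. By the choice of $\Omega$, we may compare coefficients of units. The small entries use all the small weights, since every other weight exceeds $R$.

All weights have non-negative $\nu$- and $\zeta$-coefficients. Hence the cell of an entry $w(I)$ contains no gadget or padding weights. Likewise, the cell of $E_i$, for $i=1,2$, contains no padding and nothing from the other gadget.

By Lemma 3.2, the non-gadget weights in the cell of $E_i$ sum to a vector of the form (2). We read its coefficients in turn.

- The coefficient of $\Lambda$ shows that the cell contains exactly one item weight, say $w_{a_i}$, and does not contain the token.
- The coefficient of $\mu$ then excludes spare weights.
- The coefficient of $\chi$, taken modulo $m$, gives $a_i=jq+p$.
- The $\alpha$-coefficients show that the only table weight in the cell is $y_j^{(i)}$.
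- The coefficient of $\omega$ gives $\theta=\theta_j$ if $i=1$, and $\theta=R-\theta_j$ if $i=2$.

By (4) and the definition of $Y_i$, the two cells contain budget weights of totals at least $\tau(a_1)\xi$ and $(r-1-\tau(a_2))\xi$. Only $(r-2)\xi$ is available, so $\tau(a_1)<\tau(a_2)$.

It remains to show that $a_1$ and $a_2$ lie in the same part. Suppose that the cell of $w(I)$ does not contain the token. Its $\mu$-, $\alpha$- and $\xi$-coefficients show that it contains only item weights. There are $|I|\le q$ of them, so by Lemma 3.1 they are exactly the item weights of $I$.

Since $w_{a_i}$ is used for $E_i$, the cell belonging to the part that contains $a_i$ must contain the token. There is only one token, so $a_1$ and $a_2$ lie in the same part. ∎

### 3.4 The Lower Bound

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $K\ge2$,*
$$K^{-C\sqrt{K\log K}}\,\mathrm{Bell}(K)\le h(K)\le\mathrm{Bell}(K).$$
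*The lower bound holds already for rational TPMs. In particular,*
$$h(K)^{1/K}\sim\frac{K}{e\ln K}.$$

**Proof.** The upper bound is Theorem 2.2.

Given any colouring $\tau$, cut each colour class into as few parts of size at most $q$ as possible. There are at most $r+m/q=r+u$ parts, so this gives some $\pi\in\Pi$. By Lemma 3.4, $\vec x_\tau$ does not refine $C_\pi$. Lemma 3.3 now implies that $\kappa(\mathcal F)>K$.

Next choose $\tau$ uniformly among the surjective colourings. Its colour classes form a uniformly random partition into $r$ parts. Let $S(m,r)$ be the number of such partitions.

The list $\vec x_\tau$ always refines $F$ and every $F_j$. It fails to refine $C_\pi$ only if its colour classes are unions of parts of $\pi$. Such a partition is reached from $\pi$ by at most $u$ merges of two parts, so there are at most $m^{2u}$ possibilities. By Lemma 2.3,
$$h(K)\ge \frac{S(m,r)}{m^{2u}}.$$
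Choose $r\ge2$ to maximize $S(m,r)$. Then $S(m,r)\ge\mathrm{Bell}(m)/m$. Since $\mathrm{Bell}(k+1)\le(k+1)\mathrm{Bell}(k)$, we obtain
$$h(K)\ge K^{-(K-m)-2u-1}\,\mathrm{Bell}(K). \tag{5}$$

For large $K$, take
$$q=\left\lceil\sqrt{K/\log K}\right\rceil,\qquad u=\left\lfloor\frac{K-3C_0\sqrt{K\log K}}{q}\right\rfloor.$$
Then $u+q\log m\le3\sqrt{K\log K}$, so (3) holds. Both $u$ and $K-m$ are $O(\sqrt{K\log K})$, and (5) gives the lower bound. Enlarging $C$ covers the remaining values of $K$.

The last assertion follows from the classical estimate
$$\frac{\ln\mathrm{Bell}(K)}{K}=\ln K-\ln\ln K-1+o(1);$$
see [6, Chapter 6]. ∎

## 4 Theoretical Results Related to Approximate Certificates

### 4.1 A Constant-Factor Gap

The preceding constructions show that small sets of columns can underestimate $\kappa(P)$ by at least one. The loss can also be a constant fraction of $\kappa(P)$.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $K$, some rational TPM $P$ satisfies $\kappa(P)\ge(9/8-\varepsilon)K$, while every set of at most $e^{cK}$ of its columns has $\kappa\le K$.*

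**Proof.** Fix a small $\eta>0$. For large $m$, put
$$b=\lceil(1/2+\eta)m\rceil,\qquad K=2b+m+1.$$
Choose $\alpha_1,\dots,\alpha_m>1$ and $T>3b+\sum_j\alpha_j$ so that $1,\alpha_1,\dots,\alpha_m,T$ are linearly independent over $\mathbb Q$. Each list below is completed by one further term that makes its sum $T$.

The column $F$ has $b$ ones and $b$ twos. For each $\sigma\in\{0,1\}^m$, the column $C_\sigma$ has the entries $\alpha_j+\sigma_j$ for $j\in[m]$.

For uniformly random $\tau\in\{0,1\}^m$, consider the list with $b$ ones, $b$ twos and the terms $\alpha_j-\tau_j$. It has length $K$ and refines $F$. It also refines $C_\sigma$ if at most $b$ indices satisfy $\sigma_j+\tau_j=1$ and at most $b$ satisfy $\tau_j=1$.

Both counts are binomial with parameters $m$ and $1/2$. By Hoeffding's inequality [8], each exceeds $b$ with probability at most $e^{-2\eta^2m}$. Lemma 2.3 gives the assertion about $e^{cK}$ columns.

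Now let $\vec x$ be a list of length $K+g$ refining all the columns. As in Theorem 2.4, the space
$$U=\{z\in\mathbb Q^{K+g}:z\cdot\vec x\in\mathbb Q\}$$
has dimension at most $K+g-(m+1)=2b+g$.

In a partition for $F$, let $X_1,\dots,X_b$ be the index sets of the cells of the ones, and let $X_{b+1},\dots,X_{2b}$ be those of the twos. Choose $k_i\in X_i$ and define
$$\psi(z)=z-\sum_{i=1}^{2b}z_{k_i}\mathbf 1_{X_i}.$$
The $2b$ independent vectors $\mathbf 1_{X_i}$ lie in $U\cap\ker\psi$, so $\dim\psi(U)\le g$. Choose a set $H$ of at most $g$ coordinates on which no non-zero vector of $\psi(U)$ vanishes identically.

Call an index set $I$ *regular* if $\psi(\mathbf 1_I)$ vanishes on $H$. Each coordinate of $\psi(z)$ involves at most two coordinates of $z$. Hence every partition has at most $2g$ irregular cells.

Fix $j$. Suppose that regular sets $I_0$ and $I_1$ have sums $\alpha_j$ and $\alpha_j+1$, and that both avoid $k_1,\dots,k_b$. Then $z=\mathbf 1_{I_1}-\mathbf 1_{I_0}$ lies in $U$, and $\psi(z)$ vanishes on $H$. Thus $\psi(z)=0$, which gives
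$$1=z\cdot\vec x=2\sum_{i>b}z_{k_i}.$$
This is impossible. We can therefore choose $\sigma_j\in\{0,1\}$ so that every regular set with sum $\alpha_j+\sigma_j$ contains one of $k_1,\dots,k_b$.

In a partition for the resulting column $C_\sigma$, at most $b$ of the $m$ cells of the entries $\alpha_j+\sigma_j$ are regular. Hence $m\le b+2g$, and
$$\frac{K+g}{K}\ge1+\frac{m-b}{2K}=1+\frac{1/2-\eta}{4+4\eta}+o(1).$$
This exceeds $9/8-\varepsilon$ for small $\eta$ and large $m$. A small perturbation of the $\alpha_j$ and $T$ makes the TPM rational. ∎

### 4.2 An Upper Bound from Few Columns

**Theorem 4.2.** *Let $K\ge2$ and $t=\lceil100K\log K\rceil$. Suppose that each column of a TPM $P$ has at most $d$ positive entries, and that every set of at most $t$ columns has $\kappa\le K$. Then*
$$\kappa(P)=O(\min(d,K)\,K\log K),$$
*with an absolute implied constant.*

**Proof.** The hypothesis for single columns lets us assume $d\le K$. Choose a power of two $D=2^k$ with $d\le D<2d$. Put
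$$M=8K^3t,\qquad \lambda=1-\frac1{2D},\qquad \eta_j=\lambda2^{-j}\quad(j\in\mathbb Z).$$
We call the numbers $\eta_j$ *coins*.

*Step 1: rounding the entries.* Let $a_1$ be the least positive entry of $P$. Let $a_{i+1}$ be the least entry exceeding $Ka_i$, as long as one exists. The intervals $[a_i/K,a_i]$ are disjoint.

There are at most $K$ numbers $a_i$. Otherwise, choose at most $K+1\le t$ columns containing $a_1,\dots,a_{K+1}$. A list of length at most $K$ refining them would need a term in each of $K+1$ disjoint intervals.

Let $g_i$ be the coin in $(a_i/(2M),\,a_i/M]$. Every positive entry $s$ lies in one interval $[a_i,Ka_i]$, and we write
$$s=m_sg_i+\rho_s,\qquad m_s\in\mathbb Z,\quad M\le m_s\le2KM,\quad 0\le\rho_s<g_i.$$

*Step 2: generating the remainders.* Go through the positive remainders $\rho_s$ in increasing order. Keep a remainder unless it is a $\{0,\pm1\}$-combination of those already kept. The resulting set $\mathcal R$ has distinct subset sums.

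Suppose that $\mathcal R$ has at least $t$ elements, and select $t$ of them. They come from at most $t$ columns, which are refined by a list $\vec x$ of length at most $K$. Each of their subset sums has the form
$$\sum_l c_lx_l-\sum_i c_i'g_i$$
with integers $0\le c_l\le t$ and $0\le c_i'\le2KMt$. Since $100K\le t\le K^9$, this gives
$$2^t\le\big((t+1)(2KMt+1)\big)^K\le t^{7K}\le2^{63K\log K},$$
a contradiction. Hence $|\mathcal R|<t$.

Let $\Delta_i$ be the sum of the elements of $\mathcal R$ that are smaller than $g_i$, and put $\beta_i=tg_i-\Delta_i>0$. Then
$$s=(m_s-t)g_i+\beta_i+(\rho_s+\Delta_i). \tag{6}$$
The remainder $\rho_s$ is a $\{0,\pm1\}$-combination of elements of $\mathcal R$ not exceeding it. Thus $\rho_s+\Delta_i$ is a $\{0,1,2\}$-combination of $\mathcal R$.

*Step 3: the weights.* Take the following terms:

- $d$ copies of each $\beta_i$, and $2d$ copies of each element of $\mathcal R$;
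- $D$ copies of each coin $\eta_j$ with $j>k$ for which either $j\le2k+1$, or $g_i\le\eta_j\le2KMg_i$ for some $i$.

There are $O(dK\log K)$ terms. The first group sums to at most
$$\frac{dKt+2dt}{M}\le\frac1{4K}<\frac1{2D}.$$
The coins sum to less than $D\lambda2^{-k}=\lambda$. We can therefore add one positive term to make the total $1$.

*Step 4: refining a column.* Set aside a largest entry of the column, which is at least $1/D$. For each other positive entry $s$, the first group of weights supplies the last two terms of (6). It remains to meet the demands $(m_s-t)g_i$ with coins. There are fewer than $D$ demands, and their total is at most $1-1/D$.

Hand out the copies of $\eta_{k+1},\dots,\eta_{2k+1}$ in decreasing order. Give each to any demand whose unpaid part is at least that coin. These coins have total $\lambda^2>1-1/D$, so some copy of a coin $\eta_j$ cannot be placed. Stop the first time this happens.

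Every demand has now been reduced, by a multiple of $\eta_j$, to a value in $[0,\eta_j)$. By binary expansion, the original demand was a sum of distinct coins between $g_i$ and $2KMg_i$. Its unpaid part is the sum of those that are smaller than $\eta_j$. Each such coin still has $D$ unused copies, so all demands can be met.

Give all remaining weights to the entry that was set aside. The same list thus refines every column, and Proposition 2.1 completes the proof. ∎

For bounded $d$, it follows that some $O(\kappa(P))$ columns certify a lower bound of order $\kappa(P)/\log\kappa(P)$. For arbitrary TPMs, the same number of columns certifies a lower bound of order $\sqrt{\kappa(P)/\log\kappa(P)}$.

The value of $t$ is best possible up to a logarithmic factor. Take columns $(s_j,1-s_j)$ with $1,s_1,\dots,s_{2^n}$ linearly independent over $\mathbb Q$. Any $K-1$ of them have $\kappa\le K$, as one sees by cutting $[0,1]$ at the corresponding points $s_j$. Linear independence nevertheless forces $\kappa(P)\ge2^n+1$.

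## 5 Conclusion

Ruling out decompositions of length $K$ can require $\mathrm{Bell}(K)e^{-o(K)}$ columns, and $\Theta(2^K)$ columns when each column has two positive entries. No extension of the lower bounds in [7] that examines only polynomially many columns can therefore be exact for all TPMs, or accurate within a fixed factor below $9/8$. These are worst-case statements. They do not restrict lower bounds that combine information from all the columns.

Three questions remain open. Firstly, what is the true size of $\mathrm{Bell}(K)/h(K)$? Secondly, for a fixed $d\ge3$, can TPMs with at most $d$ positive entries per column require $d^{K-o(K)}$ columns? Thirdly, does a number of columns polynomial in $\kappa(P)$ always certify $\kappa(P)$ within some absolute constant factor?
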